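# Calibration tests from finite ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weather ensembles, simulators and generative networks return samples from their predicted distributions and do not expose the distributions themselves. We determine how much miscalibration can be detected from $n$ validation cases with $K$ samples each. Miscalibration is measured in Kantorovich distance, and no assumption is made on the model. With $m=\min\{K,\lceil\log n\rceil\}$, the minimax detection radius for targets in $[0,1]$ is of order $1/m+(\log m)/\sqrt{mK}$. For targets in $[0,1]^d$ with $d\ge2$ it is of order $m^{-1/d}$. Thus, for scalar targets, about $\log n\,(\log\log n)^2$ samples per case are necessary and sufficient to do as well as with the exact predictions. A scalar model whose $K$ samples are exchangeable with the target has calibration error of order at most $(\log K)/K$, and the logarithm cannot be removed. These results rest on a sharp Jackson theorem for Lipschitz functions on Wasserstein space, which we also prove, up to logarithmic factors, for every compact target space.

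## 1 Introduction

A probabilistic predictive model maps a feature $X$ to a distribution $P=P_X$ for a target $Y$. Whether its stated uncertainty can be taken at face value depends only on the joint law of $(P,Y)$, so we identify the model with this law.

**Definition 1.** A model is *calibrated* if the conditional law of $Y$ given $P$ is almost surely $P$.

This property is also called auto-calibration; Resin et al. (2026) compare it with weaker notions. Widmann et al. (2021) showed how to measure and test it for general target spaces. They draw an artificial target $Z\sim P$ and compare the laws of $(P,Y)$ and $(P,Z)$ in an integral probability metric. They develop the kernel version of this construction and suggest optimal transport as a direction for further work.

In their framework, expectations over $Z$ may be replaced by Monte Carlo averages. However, $P$ also enters as an *argument* of the test function, and for many models this argument is unavailable. One observes only an *ensemble* $Z_1,\dots,Z_K$ of draws from $P$, each of which may require an expensive simulation. In practice one therefore checks whether $Y,Z_1,\dots,Z_K$ look exchangeable (Bröcker & Kantz, 2011), for instance with rank histograms (Hamill, 2001) or simulation-based calibration (Talts et al., 2018). Calibration implies exchangeability. We ask how much of the converse holds, and how large an ensemble a calibration test needs.

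The immediate approach replaces $P$ by the empirical distribution of the ensemble. Its worst-case Wasserstein error on $[0,1]^d$ is of order $K^{-1/2}$ for $d=1$, $\sqrt{(\log K)/K}$ for $d=2$, and $K^{-1/d}$ for $d\ge3$ (Ajtai et al., 1984; Bobkov & Ledoux, 2021). For binary targets, polynomial approximation does better: the law of $P$ can be recovered to accuracy $1/K$ (Tian et al., 2017). Bounds for finite target spaces deteriorate with the number of classes (Li et al., 2015; Ahdritz et al., 2025), and they leave regression open.

We give matching upper and lower bounds for regression, jointly in the number of cases and the ensemble size, in every dimension. The scalar case is the most delicate. Although its predictions form an infinite-dimensional space, it differs from the binary case by exactly one logarithm. The upper bounds come from nonnegative polynomials in $P$ that imitate a very precise noisy observation of $P$. The lower bounds hide miscalibration across many spatial scales by means of a code.

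## 2 Ensemble verification: A general framework

Let $(\mathcal Y,\rho)$ be a compact metric space of diameter one. On $[0,1]^d$ we use the maximum norm. Let $\mathcal P$ be the space of Borel probability measures on $\mathcal Y$, with the Kantorovich (1-Wasserstein) distance $W$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute, except that for $[0,1]^d$ they may depend on $d$.

**Definition 2.** The *calibration error* of a model is
$$
\mathrm{CE}=\sup_f\big|\mathbb E f(P,Y)-\mathbb E f(P,Z)\big|,\qquad Z\mid P\sim P,
$$
where $f$ ranges over the functions that are 1-Lipschitz for the metric $W(p,p')+\rho(y,y')$.

This is the Kantorovich instance of Definition 2 of Widmann et al. (2021). It bounds, up to the Lipschitz constant, every kernel calibration error whose feature map is Lipschitz. It also lies between one and three times the transport distance from the model to the set of calibrated models. Indeed, $(P,Z)$ is calibrated, and $f(p,y)-\int f(p,z)\,p(dz)$ is 3-Lipschitz with mean zero under every calibrated model. It is therefore the general form of the distance to calibration studied for binary targets by Błasiok et al. (2023) and Gopalan et al. (2026).

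A *case* is a vector $(Y,Z_1,\dots,Z_K)$ in which, given $(P,Y)$, the $Z_i$ are independent with law $P$.

**Definition 3.** The *detection radius* $\varepsilon^*(n,K)$ is the infimum of all $\varepsilon>0$ for which some test based on $n$ independent cases rejects every calibrated model with probability at most $0.05$, and rejects every model with $\mathrm{CE}\ge\varepsilon$ with probability at least $0.95$.

**Theorem 1.** *Let $\mathcal Y=[0,1]^d$, $n\ge3$, $K\ge2$ and $m=\min\{K,\lceil\log n\rceil\}$. Then*
$$
\varepsilon^*(n,K)\asymp
\begin{cases}
\dfrac1m+\dfrac{\log m}{\sqrt{mK}}, & d=1,\\[2mm]
m^{-1/d}, & d\ge2.
\end{cases}
$$

**Corollary 1.** *If every prediction is observed exactly, the detection radius is of order $(\log n)^{-1/d}$. As $n\to\infty$, ensembles of size $K_n$ attain this order if and only if $K_n\gtrsim\log n\,(\log\log n)^2$ for $d=1$, and $K_n\gtrsim\log n$ for $d\ge2$.*

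Some miscalibration remains invisible even with unlimited data. We describe it through three related quantities.

- $R_K$ is the supremum of $\mathrm{CE}$ over the models for which $(Y,Z_1,\dots,Z_K)$ is exchangeable.
- $M_K$ is the supremum of the Kantorovich distance between laws $\pi,\pi'$ on $(\mathcal P,W)$ that satisfy $\int p^{\otimes K}d\pi=\int p^{\otimes K}d\pi'$. It measures how well $K$ terms of an exchangeable sequence determine its de Finetti measure.
- $E_K$ is the error of best polynomial approximation,
$$
E_K=\sup_{F}\ \inf_g\ \sup_{p\in\mathcal P}\Big|F(p)-\int g\,dp^{\otimes K}\Big|,
$$
where $F:\mathcal P\to\mathbb R$ is 1-Lipschitz and $g:\mathcal Y^K\to\mathbb R$ is bounded and measurable.

Let $N(r)$ be the largest number of points of $\mathcal Y$ at pairwise distance at least $r$, and put
$$
\theta_K=\sup_{0<r\le1}\,r\min\{1,N(r)/K\}.
$$

**Theorem 2.** *Let $K\ge2$. Each of $R_K$, $M_K$ and $E_K$ is*

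1. *of order $(\log K)/K$ for $\mathcal Y=[0,1]$;*
2. *of order $K^{-1/d}$ for $\mathcal Y=[0,1]^d$ with $d\ge2$;*
3. *$\gtrsim\theta_K$ and $\lesssim\theta_K\log^{3/2}K$ for every compact $\mathcal Y$.*

*The lower bounds on $R_K$ hold for models whose cases have exactly the same law as those of a calibrated model.*

Sections 3 and 4 derive these results from six lemmas, which are proved in the appendices.

## 3 Polynomial channels

**Definition 4.** A *channel of degree $k$* on a finite alphabet $\mathcal S$ is a finite family $(a_o)_{o\in\mathcal O}$ of polynomials of degree at most $k$ in the variables $(\mu(s))_{s\in\mathcal S}$, such that $(a_o(\mu))_o$ is a probability vector for every distribution $\mu$ on $\mathcal S$.

We say that the channel outputs $o$ with probability $a_o(\mu)$. Processing the output does not increase the degree, and degrees add under independent runs. Drawing $s\sim\mu$ and then running a channel that depends on $s$ adds one to the degree.

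Every statistic of $k$ draws from $\mu$ with finitely many values is a channel of degree $k$. Most channels cannot be simulated from $k$ draws, but their output probabilities can be estimated without bias, which is all that a test needs. The next lemma shows what this freedom gains. After rescaling, degree $k$ gives noise of order $1/k$ in each coordinate of a mean vector, in any dimension. Throughout, $G$ is a standard normal vector and $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *Let $\mathcal S$ and $\mathcal O$ be finite, let $\Phi:\mathcal S\to\mathbb R^D$, let $Q:\mathbb R^D\to\mathcal O$ be Borel, and let $\sigma\ge1$. There is a channel of degree $\lesssim\sigma$ such that*
$$
\sum_{o\in U}a_o(\mu)\ \ge\ \mathbb P\Big(Q\Big(\int\Phi\,d\mu+G/2\Big)\in U\Big)-\frac1{50}
$$
*for all $U\subset\mathcal O$ and all $\mu$ with $\int|\Phi|^4d\mu\le\sigma^4$.*

### 3.1 Choice of features

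The variance of the unbiased estimators can grow exponentially with the degree. When $K$ exceeds $\log n$, we therefore group the ensemble into blocks of size $B$ and treat each block as one letter.

Fix a finite Borel partition of $\mathcal Y$. Let $\mathcal S$ be the set of $B$-tuples of cells, and let $\mu_p$ be the law of the cells of $B$ independent draws from $p$. The *error* of a channel on $\mathcal S$ with outputs $q\in\mathcal P$ is
$$
\sup_{p\in\mathcal P}\ \sum_q a_q(\mu_p)\,W(q,p).
$$

**Lemma 2.** *Let $\Phi:\mathcal Y\to\mathbb R^D$ be constant on cells, with $|\Phi|\le1$. Suppose that a norm $\|\cdot\|_*$ on $\mathbb R^D$ and numbers $b,\Gamma>0$ satisfy*
$$
W(p,p')\le\Big\|\int\Phi\,d(p-p')\Big\|_*+b\quad\text{for all }p,p',\qquad \mathbb E\|G\|_*\le\Gamma. \tag{1}
$$
*Then for all integers $k,B\ge1$ there is a channel of degree $k$ on blocks of size $B$ with error $\lesssim\Gamma/(k\sqrt B)+b+1/k$.*

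On the line we take the Haar coefficients of the distribution function as features. On other spaces we take indicators of nested cells.

**Lemma 3.** *There are channels with the following errors.*

1. *On $[0,1]$, for any degree $k\ge1$ and block size $B$, the error is $\lesssim\log(2k)/(k\sqrt B)+1/k$.*
2. *On $[0,1]^d$ with $d\ge2$, for any degree $k\ge1$ and $B=1$, the error is $\lesssim k^{-1/d}$.*
3. *On any compact $\mathcal Y$, for degree $K-1$ and $B=1$, the error is $\lesssim\theta_K\log^{3/2}K$.*

*Proof of the upper bounds in Theorem 2.* Take a channel of degree $K-1$ with $B=1$ and error $e$. If $F$ is 1-Lipschitz, the polynomial $\sum_qa_q(\mu_p)F(q)$ is within $e$ of $F(p)$. Hence $E_K\le e$, and Kantorovich duality gives $M_K\le2E_K$.

In the same way, a 1-Lipschitz $f(p,y)$ is within $e$ of
$$
\tilde f(p,y)=\sum_qa_q(\mu_p)f(q,y)=\int g(y,z)\,p^{\otimes(K-1)}(dz)
$$
for a bounded $g$. Under exchangeability, $(Y,Z_1,\dots,Z_{K-1})$ and $(Z_K,Z_1,\dots,Z_{K-1})$ have the same law. Thus $\mathbb E\tilde f(P,Y)=\mathbb E\tilde f(P,Z)$, and $R_K\le2e$. ∎

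### 3.2 Estimation

Multiplying monomials by powers of $\sum_s\mu(s)$ makes each $a_q$ homogeneous of degree $k$. Then $a_q(\mu)=\int g_q\,d\mu^{\otimes k}$, where the polarization identity gives
$$
g_q(s_1,\dots,s_k)=\frac1{k!}\sum_{\emptyset\ne U\subset\{1,\dots,k\}}(-1)^{k-|U|}\,|U|^k\,a_q\Big(\frac1{|U|}\sum_{i\in U}\delta_{s_i}\Big).
$$
Since $(a_q)_q$ is a probability vector at every distribution on $\mathcal S$,
$$
\sum_q|g_q|\le 2^kk^k/k!\le(2\mathrm e)^k. \tag{2}
$$

### 3.3 Calibration tests

*Proof of the upper bound in Theorem 1.* Let $k=\lfloor cm\rfloor$, where $c=c(d)\le1/2$ is small. If $k=0$, then $m$ is bounded and the trivial bound $\varepsilon^*\le1$ suffices. Otherwise $k\asymp m$. Put $B=\lfloor(K-1)/k\rfloor\asymp K/m$ if $d=1$, and $B=1$ if $d\ge2$. Take the channel of Lemma 3.

We first reduce its number of outputs. Let $\mathcal A$ be the grid of $\ell^d$ cubes of side $1/\ell$, where $\ell=\lceil k^{1/d}\rceil$. Let $\mathcal Q$ consist of the distributions on their centres whose masses are multiples of $\ell^{-d}$. Then $|\mathcal Q|\le4^{\ell^d}$.

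Every $p$ is within $2/\ell$ of $\mathcal Q$. To see this, move its mass to the centres, order the centres along a path with steps of length $1/\ell$, and round the cumulative masses. The rounding moves mass at most $\ell^{-d}$ across each of fewer than $\ell^d$ steps. We may thus assume that all outputs lie in $\mathcal Q$. The resulting error $e$ and the number $1/\ell$ are both at most a constant times the rate in Theorem 1.

In each case, form blocks $S_1,\dots,S_k$ from the first $kB\le K-1$ members, and compute
$$
T_{q,A}=g_q(S_1,\dots,S_k)\big(\mathbb 1\{Y\in A\}-\mathbb 1\{Z_K\in A\}\big),\qquad q\in\mathcal Q,\ A\in\mathcal A.
$$
Let $\bar T$ be the average of this vector over the $n$ cases. **The test rejects if $\|\bar T\|_1>1/\ell$.**

The mean of $\bar T$ has entries
$$
\Delta_{q,A}=\mathbb E\big[a_q(\mu_P)\big(\mathbb 1\{Y\in A\}-P(A)\big)\big],
$$
which vanish for a calibrated model. For an arbitrary model, take a 1-Lipschitz $f$ and shift it so that $|f|\le1$. Replacing $P$ by the channel output and the target by the centre of its cube changes each expectation in Definition 2 by at most $e+1/\ell$. Hence
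$$
\mathrm{CE}\le\|\Delta\|_1+2e+2/\ell.
$$
By (2) and the Cauchy–Schwarz inequality,
$$
\mathbb E\|\bar T-\Delta\|_1\le 2(2\mathrm e)^k\sqrt{|\mathcal Q||\mathcal A|/n}\le \mathrm e^{C_dk}/\sqrt n.
$$
Since $k\le2c\log n$, this is at most $1/(20\ell)$ when $c$ is small enough. By Markov's inequality the test has level $0.05$, and it has power $0.95$ whenever $\mathrm{CE}>2e+4/\ell$. ∎

## 4 Indistinguishable models

Two finitely supported laws $\pi^0,\pi^1$ on $\mathcal P$ form a *$(\gamma,\omega)$-pair* if their supports are at $W$-distance at least $\gamma$ and
$$
\mathrm{TV}\Big(\int p^{\otimes K}d\pi^0,\int p^{\otimes K}d\pi^1\Big)\le\omega.
$$
A model can err in opposite directions on the two supports without the ensemble revealing it.

**Lemma 4.** *Given a $(\gamma,\omega)$-pair, there are a calibrated model and a model with $\mathrm{CE}\ge\gamma/16$ whose case laws are within total variation distance $\omega/4$.*

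**Lemma 5.**

1. *Every compact $\mathcal Y$ has a $(\gamma,0)$-pair with $\gamma\gtrsim\theta_K$.*
2. *For $\mathcal Y=[0,1]$ and every integer $2\le m\le K$, there is a $(\gamma,\mathrm e^{-m})$-pair with $\gamma\gtrsim(\log m)/\sqrt{mK}$. If $m=K$, it is a $(\gamma,0)$-pair.*

The logarithm in part 2 is a product of two square roots. We perturb a distribution at $J\asymp\log m$ scales. Many scales differ at once, which gains a factor $\sqrt J$ in transport distance. A code also forces any distinguishing polynomial to resolve many scales at once. This gains a factor $J$ in resolution, at a cost of only $\sqrt J$ in amplitude.

The last lemma carries the birthday argument of Gopalan et al. (2024) over to regression.

**Lemma 6.** *On $[0,1]^d$ the detection radius is $\gtrsim(\log n)^{-1/d}$, even if every prediction is observed exactly.*

*Proof of the lower bounds and of Corollary 1.* A $(\gamma,0)$-pair gives $2E_K\ge M_K\ge\gamma$. The cases of a calibrated model are exchangeable, so Lemma 4 also gives $R_K\ge\gamma/16$. Since $\theta_K\gtrsim K^{-1/d}$ on $[0,1]^d$, Lemma 5 completes the proof of Theorem 2.

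Lemmas 4, 5(1) and 6 give $\varepsilon^*\gtrsim m^{-1/d}$. For $d=1$, apply Lemma 5(2) with $m=\min\{K,\lceil\log n\rceil\}$. Then either $\omega=0$ or $\omega\le1/n$. The laws of $n$ cases under the two models of Lemma 4 are therefore within total variation distance $1/4$. Hence $\varepsilon^*\gtrsim(\log m)/\sqrt{mK}$, which completes the proof of Theorem 1.

With exact predictions one can simulate ensembles of any size. The first claim of Corollary 1 thus follows from Theorem 1 and Lemma 6. The second follows by comparing the two rates. ∎

## 5 Alternative approaches

Minimax calibration tests are known for classification under smoothness assumptions (Lee et al., 2023). For continuous targets one can test uniformity of the probability integral transform (Kipnis, 2026), which is weaker than Definition 1. Both approaches assume access to the predictions.

The closest earlier results concern the recovery of a mixing law from groups of $K$ draws. For binary targets, Tian et al. (2017) obtained the rate $1/K$, and Vinayak et al. (2019) obtained $1/\sqrt{K\log n}$ in a range of larger $K$. Li et al. (2015) treated finite alphabets by multivariate polynomial approximation. Ahdritz et al. (2025) used repeated *labels* to study higher-order calibration, with an error of order $|\mathcal Y|/\sqrt K$.

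Discretization alone does not yield Theorem 2. Writing probabilities as squares, the Jackson theorem for spheres of Newman & Shapiro (1964) gives an error of order $N/K$ for $N$ classes. Applied to $N$ bins on the line, this bound becomes $N/K+1/N$, which is no better than the empirical distribution.

Lemma 1 borrows from quantum algorithms, although its proof is classical. Reading a mean vector from a Fourier transform of phases follows Jordan (2005) and Cornelissen et al. (2022), and the dyadic layers follow Heinrich (2002). The passage from such algorithms to polynomials is due to Beals et al. (2001). The repetition schedule in Lemma 2 is familiar from phase estimation (Kimmel et al., 2015). The lower bound combines moment matching (Wu & Yang, 2016) with cosets of codes, in the spirit of Khot & Naor (2006). Its accumulation over scales resembles that of Ajtai et al. (1984).

## 6 Conclusion

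For bounded regression targets of any dimension, Theorem 1 determines what a calibration test can learn from finite ensembles. To detect an error $\varepsilon$ with enough data, one needs order $\varepsilon^{-1}\log(1/\varepsilon)$ members for scalar targets and order $\varepsilon^{-d}$ members in dimension $d\ge2$. The lower bounds apply to every diagnostic computed from targets and ensembles, including rank histograms and Monte Carlo kernel tests.

These are worst-case statements. Without assumptions on the model, the number of cases must be exponential in $\varepsilon^{-d}$ even with exact predictions, and our test is designed to establish the rate rather than for practical use. Rates for restricted families of predictions remain open, as does closing the factor $\log^{3/2}K$ for general target spaces.

## References

- G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, U. Wieder. Provable uncertainty decomposition via higher-order calibration. *ICLR*, 2025.
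- M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.
- S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 2021.
- J. Bröcker, H. Kantz. The concept of exchangeability in ensemble forecasting. *Nonlin. Processes Geophys.*, 2011.
- A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.
- P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.
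- T. Hamill. Interpretation of rank histograms for verifying ensemble forecasts. *Mon. Weather Rev.*, 2001.
- S. Heinrich. Quantum summation with an application to integration. *J. Complexity*, 2002.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- S. Kimmel, G. H. Low, T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A*, 2015.
- A. Kipnis. Why constants matter in distribution testing: from uniformity to calibration. arXiv:2607.08378, 2026.
- D. Lee, X. Huang, H. Hassani, E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. *JMLR*, 2023.
- J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
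- J. Resin, L. Yang, T. Gneiting. Hierarchies of calibration: classification meets regression. arXiv:2606.03245, 2026.
- S. Talts, M. Betancourt, D. Simpson, A. Vehtari, A. Gelman. Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788, 2018.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- D. Widmann, F. Lindsten, D. Zachariah. Calibration tests beyond classification. *ICLR*, 2021. arXiv:2210.13355.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Upper bounds

### A.1 Proof of Lemma 1

We use Jackson's kernels (DeVore & Lorentz, 1993, Chapter 7). For each $k\ge1$ there is an even trigonometric polynomial of degree at most $k$ that is a probability density on $[-\pi,\pi]$ and has first absolute moment at most $C_1/(k+1)$. Here $C_1\ge\pi$ is an absolute constant.

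**Layers.** Let $\xi$ be standard normal in $\mathbb R^D$, and put $\varphi(s)=\langle\xi,\Phi(s)\rangle/\sigma$ and $z=\int\Phi\,d\mu$. For $l\ge0$ define
$$
x_l^\pm=\int\min\big\{2^{-l}(\pm\varphi-2^l+1)_+,\,1\big\}\,d\mu\ \in[0,1].
$$
These are linear forms in $\mu$ with coefficients in $[0,1]$, and
$$
\langle\xi,z\rangle=\sigma\sum_{l\ge0}2^l(x_l^+-x_l^-).
$$
If $\int|\Phi|^4d\mu\le\sigma^4$, then $\mathbb E\int\varphi^4d\mu\le3$, and so $\mathbb Ex_l^\pm\le48\cdot16^{-l}$. Set
$$
\eta_l=10^{-3}(l+1)^{-2},\qquad \tau_l=48\cdot16^{-l}\eta_l^{-2}.
$$
Markov's inequality gives $\mathbb P(x_l^\pm>\tau_l)\le\eta_l^2$.

**Approximation of the phase.** Write $x=(1-\cos\vartheta)/2$, so that $|dx/d\vartheta|\le\sqrt x$. As a function of $\vartheta$,
$$
\exp\big(i\sigma2^l\min\{x,\tau_l\}\big)
$$
is even, periodic and Lipschitz with constant $\Lambda_l=\sigma2^l\sqrt{\tau_l}\le7\sigma2^{-l}/\eta_l$.

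Let $k_l=\lfloor C_1\Lambda_l/\eta_l\rfloor$. Convolution with Jackson's kernel gives a complex polynomial $H_l(x)$ of degree at most $k_l$. On $[0,1]$ it is within $\eta_l$ of the displayed function and satisfies $|H_l|\le1$. If $k_l=0$ we take $H_l=1$, whose error is at most $\pi\Lambda_l\le\eta_l$. The degrees satisfy
$$
\sum_lk_l\lesssim\sigma\sum_l2^{-l}(l+1)^4\lesssim\sigma.
$$

Define
$$
H(\xi,\mu)=\prod_lH_l(x_l^+)\,\overline{H_l(x_l^-)}.
$$
This is a polynomial in $\mu$ of degree $\lesssim\sigma$, with coefficients that are bounded measurable functions of $\xi$. We have $|H|\le1$ for *every* distribution $\mu$. Under the moment condition, each factor is within $\eta_l+2\eta_l$ of $\exp(\pm i\sigma2^lx_l^\pm)$ in $L^2$. Telescoping the product gives
$$
\big(\mathbb E|H(\xi,\mu)-\mathrm e^{i\langle\xi,z\rangle}|^2\big)^{1/2}\le6\sum_l\eta_l\le\frac1{100}. \tag{A.1}
$$

**The channel.** Let $\phi_D$ be the standard normal density and $\mathcal F$ the unitary Fourier transform on $L^2(\mathbb R^D)$. Put
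$$
a_o(\mu)=\int_{Q^{-1}(o)}\Big|\mathcal F\big(H(\cdot,\mu)\sqrt{\phi_D}\big)\Big|^2 .
$$
These are nonnegative polynomials of degree $\lesssim\sigma$. By Plancherel's theorem, their sum is at most one at every distribution $\mu$. Adding the deficit to one of them produces a channel.

If $H$ is replaced by $\mathrm e^{i\langle\xi,z\rangle}$, the integrand becomes the density of $z+G/2$. By (A.1) and Plancherel's theorem, the $L^2$ norms of the two transforms on $Q^{-1}(U)$ differ by at most $1/100$. Both norms are at most one, so their squares differ by at most $1/50$. ∎

### A.2 Proof of Lemma 2

**Constant success probability.** Fix $\sigma\ge1$, and let $\bar\Phi(s)$ be the average of $\Phi$ over a block $s$. Draw a pilot block $s_0$ and put
$$
\tilde\Phi(s)=\tfrac18\sigma\sqrt B\,\big(\bar\Phi(s)-\bar\Phi(s_0)\big).
$$
For independent $s,s_0\sim\mu_p$, the difference in parentheses is an average of $B$ independent centred vectors of norm at most two. Its fourth moment is at most $48/B^2$. By Markov's inequality, $\int|\tilde\Phi|^4d\mu_p\le\sigma^4$ except with probability at most $1/50$ over $s_0$.

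An affine map depending only on $s_0$ sends $\int\tilde\Phi\,d\mu_p+G/2$ to
$$
x=\int\Phi\,dp+\frac{4G}{\sigma\sqrt B}.
$$
Choose finitely many $q\in\mathcal P$ whose feature means are $b$-dense, in $\|\cdot\|_*$, among all feature means. Decode $x$ to the $q$ with the nearest feature mean. By (1),
$$
W(q,p)\le\frac{8\|G\|_*}{\sigma\sqrt B}+2b,
$$
and $\|G\|_*\le20\Gamma$ with probability at least $19/20$.

For each $s_0$, apply Lemma 1 to $\tilde\Phi$ and this decoder. Together with the pilot draw, we obtain a channel $\mathcal C_\sigma$ of degree $\lesssim\sigma$. Its output is within $160\Gamma/(\sigma\sqrt B)+2b$ of $p$ with probability at least $1-\frac1{50}-\frac1{20}-\frac1{50}>0.9$.

**Expected error.** Put
$$
\epsilon=\frac{160\Gamma}{\sigma\sqrt B}+2b+\frac1\sigma,\qquad L=\lfloor\log_2\sigma\rfloor.
$$
For each $l=0,\dots,L$, run $\mathcal C_{\sigma2^{-l}}$ independently $5(l+1)$ times. The total degree is $\lesssim\sigma$.

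Let $U_l\subset\mathcal P$ be the set of points within $2^l\epsilon$ of more than half of the outputs at level $l$. Its diameter is at most $2^{l+1}\epsilon$. By Hoeffding's inequality,
$$
\mathbb P(p\notin U_l)\le \mathrm e^{-1.6(l+1)}\le4^{-l-1}.
$$
Set $U_{L+1}=\mathcal P$, whose diameter is at most $2^{L+2}\epsilon$. Output a point of $\bigcap_{j=l}^{L+1}U_j$ for the smallest $l$ that makes this intersection nonempty.

Let $l_0$ be the smallest $l$ for which the intersection contains $p$. Both $p$ and the output lie in $U_{l_0}$, and $\mathbb P(l_0=l)\le4^{-l}$. The expected error is therefore at most $\sum_l4^{-l}2^{l+1}\epsilon\le4\epsilon$.

Finally, take $\sigma$ to be a small constant times $k$. If this gives $\sigma<1$, then $k$ is bounded and a constant output suffices. ∎

### A.3 Proof of Lemma 3

**The line.** Let $J=\lceil\log_2(2k)\rceil$, and round $y$ to the left endpoint $y^-$ of its dyadic cell of length $2^{-J}$. Expand the step function $x\mapsto\mathbb 1\{y^-\le x\}$ in the constant function and the $\pm1$-valued Haar functions $h_I$ of the first $J$ levels. All coefficients lie in $[-1,1]$, and at most one per level is nonzero.

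Let $\Phi(y)$ be the coefficient vector divided by $\sqrt{J+1}$, so that $|\Phi|\le1$. Define
$$
\|v\|_*=\sqrt{J+1}\,\Big\|v_0+\sum_Iv_Ih_I\Big\|_{L^1[0,1]}.
$$
On the line, $W$ is the $L^1$ distance between distribution functions. Hence the first part of (1) holds with $b=2^{1-J}$. At almost every point, $G_0+\sum_IG_Ih_I$ has variance $J+1$, so we may take $\Gamma=J+1$. Lemma 2 proves part 1.

**General spaces.** For $j=1,\dots,J$, choose a maximal $2^{-j}$-separated set $\mathcal N_j$, and let $\mathcal N_0$ be a single point. Let $c_J(y)$ be a point of $\mathcal N_J$ nearest to $y$. Recursively, let $c_{j-1}(y)$ be a point of $\mathcal N_{j-1}$ nearest to $c_j(y)$. Ties are broken in a fixed order.

If $f$ is 1-Lipschitz, then $f(c_j(y))-f(c_{j-1}(y))$ is a function of $c_j(y)$ and is bounded by $2^{1-j}$ in absolute value. Telescoping gives
$$
W(p,p')\le2^{1-J}+\sum_{j=1}^J2^{1-j}\sum_{z\in\mathcal N_j}\big|(p-p')\{c_j=z\}\big|.
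$$
Let $\Phi(y)=(s_j\mathbb 1\{c_j(y)=z\})_{j,z}$, where $s_j\propto(2^{-j}N(2^{-j}))^{1/3}$ and $\sum_js_j^2=1$. With $\|v\|_*=\sum_j2^{1-j}s_j^{-1}\|v_j\|_1$, condition (1) holds for
$$
b=2^{1-J},\qquad\Gamma=2\Big(\sum_{j=1}^J\big(2^{-j}N(2^{-j})\big)^{2/3}\Big)^{3/2}.
$$
On $[0,1]^d$ with $d\ge2$, this gives $\Gamma\lesssim2^{J(d-1)}$. Choosing $2^J\asymp k^{1/d}$ in Lemma 2 proves part 2.

For part 3, note that $\theta_K\ge1/K$. We may assume $\theta_K<1/2$, since otherwise a constant output suffices. Let $J$ be the largest integer with $2^{-J}>\theta_K$. Then $1\le J\le\log_2K$ and $b\le4\theta_K$. For $j\le J$, the definition of $\theta_K$ forces $2^{-j}N(2^{-j})\le K\theta_K$. Thus $\Gamma\le2J^{3/2}K\theta_K$, and Lemma 2 applies. ∎

## B Lower bounds

Fix $y^0,y^1\in\mathcal Y$ at distance one, and write
$$
\bar p=\tfrac12p+\tfrac14(\delta_{y^0}+\delta_{y^1}).
$$
By duality, $W(\bar p,\bar p')=W(p,p')/2$.

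### B.1 Proof of Lemma 4

Draw a fair bit $S$, draw $p\sim\pi^S$, and predict $P=\bar p$. In the calibrated model, $Y\sim\bar p$. In the other model, $Y\sim\frac12p+\frac12\delta_{y^S}$. The two case laws differ by
$$
\tfrac18(\delta_{y^0}-\delta_{y^1})\otimes\int\bar p^{\otimes K}\,d(\pi^0-\pi^1)(p).
$$
A draw from $\bar p$ is obtained from a draw from $p$ by a fixed Markov kernel. The total variation distance between the case laws is therefore at most $\omega/4$.

Let $F$ be the $W$-distance to the set $\{\bar p:p\in\operatorname{supp}\pi^1\}$. The function $f(q,y)=F(q)\rho(y,y^1)$ is 1-Lipschitz, because both factors are 1-Lipschitz and take values in $[0,1]$. We have $F(P)=0$ when $S=1$, and $F(P)\ge\gamma/2$ when $S=0$. In the second model, therefore,
$$
\mathbb Ef(P,Y)-\mathbb Ef(P,Z)\ge\tfrac12\cdot\tfrac\gamma2\cdot\tfrac14=\gamma/16. \qquad∎
$$

### B.2 Moment matching with codes

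Two finitely supported laws on a Euclidean space *match below order $q$* if they agree on all monomials of degree less than $q$. We call two points *opposite* if one lies in the support of the first law and the other lies in the support of the second.

For an integer $q\ge1$, put mass $2^{1-q}\binom ql$ at $-1+2l/q$ for $0\le l\le q$. The even $l$ define one law and the odd $l$ another. We call them the *basic laws of order $q$*. They match below order $q$, because a $q$-th finite difference annihilates polynomials of smaller degree. Opposite points lie in $[-1,1]$ and are at least $2/q$ apart.

Let $\beta=1/20$.

**Lemma B.1.** *Suppose that $\lambda_i^0,\lambda_i^1$ match below order $q>0$ for $i=1,\dots,D$. There are two mixtures $\lambda^0,\lambda^1$ of the products $\bigotimes_i\lambda_i^{b_i}$, $b\in\{0,1\}^D$, that match below order $\beta Dq$. Any two points that are opposite for $\lambda^0,\lambda^1$ are opposite in at least $\beta D$ of the $D$ factors.*

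*Proof.* Let $V$ be the number of subsets of $\{1,\dots,D\}$ of size less than $\beta D$. The binary entropy of $\beta$ is less than $1/3$, so $V^3<2^D$.

The $V-1$ nontrivial characters of $\mathbb F_2^D$ indexed by these subsets have mean zero under the uniform law. By Carathéodory's theorem, they also have mean zero under a law $\kappa^0$ with at most $V$ atoms. Since $V^3<2^D$, some $v\in\mathbb F_2^D$ is not the sum of two atoms and a vector of weight less than $\beta D$.

Let $\kappa^1$ be the translate of $\kappa^0$ by $v$. The supports of $\kappa^0$ and $\kappa^1$ are at Hamming distance at least $\beta D$. Both laws are uniform on every set of fewer than $\beta D$ coordinates. Put
$$
\lambda^s=\int\bigotimes_i\lambda_i^{b_i}\,\kappa^s(db).
$$
The claim about opposite points follows from the Hamming distance. A monomial of degree less than $\beta Dq$ has degree at least $q$ in fewer than $\beta D$ factors. Its expectation given $b$ depends only on the bits of those factors, so it has the same mean under $\lambda^0$ and $\lambda^1$. ∎

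### B.3 Proof of Lemma 5(1)

Fix $r\le1$ and let $D=\lfloor N(r)/2\rfloor\ge1$. Choose points $z_i^\pm$, $i=1,\dots,D$, at pairwise distance at least $r$. For $t\in[-1,1]^D$ define
$$
p_t=\frac1{2D}\sum_{i=1}^D\big((1+t_i)\delta_{z_i^+}+(1-t_i)\delta_{z_i^-}\big).
$$
Any mass that is moved travels at least distance $r$, so
$$
W(p_t,p_{t'})\ge\frac{r\|t-t'\|_1}{2D}. \tag{B.1}
$$
Apply Lemma B.1 to $D$ copies of the basic laws of order $q=\lceil(K+1)/(\beta D)\rceil$. Let $\pi^s$ be the law of $p_t$ under $\lambda^s$.

The measure $p_t^{\otimes K}$ is a polynomial of degree at most $K$ in $t$, so $\omega=0$. By (B.1), the supports are at distance at least $r\beta/q\gtrsim r\min\{1,N(r)/K\}$. It remains to choose $r$ attaining at least half of the supremum that defines $\theta_K$. ∎

### B.4 Proof of Lemma 5(2)

**Coefficients.** Let $J=\max\{1,\lfloor\frac12\log_4m\rfloor\}$. Then $J\asymp\log m$ and $J4^{J-1}\le m$. We attach a coefficient $t_I\in[-1,1]$ to each 4-adic interval $I\subset[0,1]$ of length $4^{-j}$, for $j=0,\dots,J-1$.

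At level $j$, apply Lemma B.1 to $4^j$ copies of the basic laws of order
$$
q_j=\Big\lceil\frac{2m+1}{\beta^2J4^j}\Big\rceil\lesssim\frac m{J4^j}.
$$
The resulting laws match below order $(2m+1)/(\beta J)$. Apply Lemma B.1 once more, with the $J$ levels as factors. We obtain laws $\lambda^0,\lambda^1$ for $t$ that agree on all polynomials of degree at most $2m$.

Opposite points $t,t'$ are opposite in at least $\beta J$ levels, and in at least a fraction $\beta$ of the intervals of each such level. Hence there is a family $\mathcal I$ of intervals with
$$
\sum_{I\in\mathcal I}|I|\ge\beta^2J,\qquad |I|\,|t_I-t_I'|\gtrsim J/m\quad\text{for }I\in\mathcal I. \tag{B.2}
$$

**Functions.** Let $w$ be the piecewise linear function with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$. It has integral zero and is symmetric about $\frac12$, so it is orthogonal to affine functions. Let $w_I$ be its copy on $I$, with the same height, extended by zero.

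The function $w_I$ is affine on every proper 4-adic subinterval of $I$. The $w_I$ are therefore orthogonal in $L^2[0,1]$. Define
$$
u_t=J^{-1/2}\sum_It_I|I|\,w_I,\qquad\psi_t=\frac{du_t}{dx}.
$$
The contributions of the $J$ levels to $\psi_t$ are martingale differences for the 4-adic filtration, and each is bounded by $12J^{-1/2}$. By Azuma's inequality, $\|\psi_t\|_4\le C_0$ for an absolute constant $C_0$.

**Separation in $L^1$.** We claim that opposite points $t,t'$ satisfy
$$
\|u_t-u_{t'}\|_1\gtrsim J/m. \tag{B.3}
$$
Write $v=u_t-u_{t'}=\sum_Ic_Iw_I$. By (B.2), $|c_I|\gtrsim\sqrt J/m$ for $I\in\mathcal I$.

We use a Calderón–Zygmund decomposition at height $\Lambda=2\|v\|_1/\beta^2$. Call a 4-adic interval *bad* if it is maximal among those on which the average of $|v|$ exceeds $\Lambda$. The bad intervals are proper subintervals of $[0,1]$ and have total length at most $\beta^2/2$. The average of $|v|$ on each of them is at most $4\Lambda$, and $|v|\le\Lambda$ almost everywhere outside them.

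On each bad interval, replace $v$ by its orthogonal projection onto affine functions. Call the result $\tilde v$. On $[0,1]$ this projection has kernel $1+12(x-\frac12)(y-\frac12)$, which is bounded by 4. Hence $\|\tilde v\|_\infty\le16\Lambda$.

Suppose that $I$ is not contained in a bad interval. Then $w_I$ is affine on every bad interval, and so
$$
\langle\tilde v,w_I\rangle=\langle v,w_I\rangle=c_I|I|\,\|w\|_2^2.
$$
At each level, the excluded intervals have total length at most $\beta^2/2$. The remaining intervals of $\mathcal I$ thus have total length at least $\beta^2J/2$. Bessel's inequality gives
$$
256\Lambda^2\ge\|\tilde v\|_2^2\gtrsim\frac J{m^2}\cdot J,
$$
which proves (B.3).

**Predictions.** Let $\alpha=\sqrt{m/K}/(3\mathrm e^2C_0)$. Define a measure $p_t$ on $[0,1]$ by
$$
\int f\,dp_t=\frac14\int_0^1\Big[(1+\alpha\psi_t(x))^2f\big(\tfrac x2\big)+(1-\alpha\psi_t(x))^2f\big(1-\tfrac x2\big)\Big]dx+\frac{1-\alpha^2\|\psi_t\|_2^2}2\,f\big(\tfrac12\big).
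$$
It has mass one, and it is nonnegative because $\alpha\|\psi_t\|_2\le1$. The squares ensure that no pointwise bound on $\psi_t$ is needed. Let $\pi^s$ be the law of $p_t$ under $\lambda^s$.

Given a 1-Lipschitz $g$ on $[0,1]$ with $g(1)=0$, define $f(x/2)=g(x)/2$ and $f(1-x/2)=-g(x)/2$. Then $f$ is 1-Lipschitz. Since $u_t(0)=u_t(1)=0$,
$$
\int f\,dp_t=\frac\alpha2\int_0^1\psi_t\,g=-\frac\alpha2\int_0^1u_t\,g'.
$$
Choose $g'=\operatorname{sign}(u_{t'}-u_t)$. By (B.3), opposite points satisfy
$$
W(p_t,p_{t'})\ge\frac\alpha2\|u_t-u_{t'}\|_1\gtrsim\frac{\log m}{\sqrt{mK}}.
$$

**Indistinguishability.** Let $p_0$ be the measure with $t=0$, and write $dp_t/dp_0=1+h_t$. Then $h_t$ is a polynomial of degree at most two in $t$ and has $p_0$-mean zero. Moreover,
$$
\|h_t\|_{L^2(p_0)}\le2\alpha C_0+\alpha^2C_0^2\le\mathrm e^{-2}\sqrt{m/K}.
$$
The density of $p_t^{\otimes K}$ with respect to $p_0^{\otimes K}$ is
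$$
\sum_{U\subset\{1,\dots,K\}}\ \prod_{i\in U}h_t(z_i).
$$
Terms with $|U|\le m$ have degree at most $2m$ in $t$, so they have the same mean under $\lambda^0$ and $\lambda^1$. If $m=K$, this proves $\omega=0$.

In general, terms with different $U$ are orthogonal, even for different values of $t$. The squared $L^2(p_0^{\otimes K})$ distance between the two mixture densities is therefore at most
$$
4\sum_{j>m}\binom Kj\Big(\frac m{\mathrm e^4K}\Big)^j\le4\sum_{j>m}\mathrm e^{-3j}\le\mathrm e^{-2m},
$$
where we used $\binom Kj\le(\mathrm eK/j)^j$. The total variation distance is at most the $L^2$ distance, so we may take $\omega=\mathrm e^{-m}$. ∎

### B.5 Proof of Lemma 6

Let $D=16\lceil\log n\rceil$. Choose $2D$ points of $[0,1]^d$ at pairwise distance at least $r\asymp D^{-1/d}$, and use the distributions $p_t$ of Appendix B.3.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $\mathrm e^{-D/8}$ of $\{\pm1\}^D$. Greedy selection thus gives a set $\mathcal T$ of at least $\mathrm e^{D/8}\ge n^2$ sign vectors at pairwise Hamming distance at least $D/4$. By (B.1), the predictions $\bar p_t$, $t\in\mathcal T$, are at pairwise distance at least $\gamma=r/8$.

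For any choice of targets $(y_t)_{t\in\mathcal T}$, consider the model in which $t$ is uniform on $\mathcal T$, $P=\bar p_t$ and $Y=y_t$. The function $f(\bar p_t,y)=\gamma\rho(y,y_t)$ is 1-Lipschitz, and it extends to a 1-Lipschitz function on $\mathcal P\times\mathcal Y$. We have $f(P,Y)=0$. Since $\rho(y^0,y_t)+\rho(y^1,y_t)\ge1$, we also have $\mathbb Ef(P,Z)\ge\gamma/4$. Every such model therefore satisfies
$$
\mathrm{CE}\ge\gamma/4\gtrsim(\log n)^{-1/d}.
$$

Now draw the targets $y_t\sim\bar p_t$ independently, once and for all. Conditionally on no index $t$ occurring twice among the $n$ cases, the data, including the predictions, have the same law as under the calibrated model with $P$ uniform on $\{\bar p_t\}$. A repetition has probability at most $n^2/(2|\mathcal T|)\le1/2$. The two data laws are thus within total variation distance $1/2$, and no test satisfies Definition 3 with $\varepsilon\le\gamma/4$. ∎
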